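# Convex Covers of Probabilistic Occupied Sets: Sharp Dimension Thresholds for Rotating and Translating Convex Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\alpha$-probabilistic occupied set of a random obstacle consists of the points that the obstacle covers with probability at least $\alpha$. We ask whether, for $0<\beta<\alpha<1$, it can be covered by boundedly many convex subsets of the $\beta$-probabilistic occupied set, with one bound for all compact convex shapes and all laws of motion. For obstacles that may rotate, such a bound exists for all $\alpha,\beta$ if and only if the dimension is at most three. For obstacles that only translate, it exists for all $\alpha,\beta$ if and only if the dimension is at most four. In both cases the bound depends only on $\alpha-\beta$. In dimension five, we construct one convex body and one disturbance-free Markov jump affine system with two modes that need at least $(1-2\alpha)2^\tau$ pieces at time $\tau$, however small $\beta$ is. The upper bounds are existence results: we give neither explicit constants nor an algorithm.

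**Keywords:** Obstacle avoidance; random convex sets; convex covers; Markov jump systems; hypergraph coloring

## I. Introduction

A planner that must avoid a random obstacle usually receives a list of convex keep-out sets. The list should cover the set $K_\alpha$ of points occupied with probability at least $\alpha$. To limit conservatism, it should stay inside $K_\beta$ for some $\beta$ not much below $\alpha$. It should also be short, since each entry adds constraints. Vinod and Oishi [1] construct convex covers under two assumptions on the obstacle: it is convex, and it does not rotate. We determine what these assumptions alone imply about the length of the list.

Existing covers grow with the description of the uncertainty. For $M$ possible positions, HomChaudhuri, Vinod and Oishi write $K_\alpha$ as a union of at most $2^M$ convex sets [2, Prop. 1]. For switched affine dynamics with log-concave disturbances and $M$ mode sequences, [1, Thm. 6] gives $M$ convex sets, which lie in $K_{\alpha/M}$. Here $M$ is typically exponential in time. Scenario methods use one polytope per cluster of samples [3].

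When the sets involved have bounded VC dimension, one can first replace the obstacle by a sample of bounded size. Approximate levels in arrangements give finer results of this kind [4]. Sampling handles simple shapes such as boxes and balls, and translates of planar convex sets. It does not handle general convex shapes in space, because the translates of a single convex body in $\mathbb R^3$ can have infinite VC dimension [5].

A third line of work bounds the number of convex sets needed to cover a closed planar set in terms of its largest subset of mutually invisible points [6], [7]. No such bound exists in $\mathbb R^4$, by a construction based on cyclic polytopes [8], [9]. These results do not bound our lists, since $K_\alpha$ can have arbitrarily many components. We do borrow the cyclic polytope idea for our lower bounds.

This paper makes three contributions:

1. a bound depending only on $\alpha-\beta$ for every random closed convex set in dimension at most three, with an extension to unions of a fixed number of such sets,
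2. a bound of the same kind for a translating compact convex obstacle in dimension four, and
3. examples showing that neither dimension can be raised.

Thus the no-rotation assumption of [1] is worth exactly one dimension.

Section II states the problems and collects tools. Section III develops the planarity argument behind both upper bounds, which are proved in Section IV. Section V gives the lower bounds, and Section VI concludes.

## II. Problem statements and preliminaries

We write $\operatorname{conv}$ for the convex hull, $\operatorname{cone}$ for the set of nonnegative combinations, and $+$ for the Minkowski sum. Inner products in $\mathbb R^n$ and in $L^2(\mathbb P)$ are both written $\langle\cdot,\cdot\rangle$.

### A. Problem statements

A *random obstacle* assigns a closed set $C(\omega)\subseteq\mathbb R^n$ to each outcome of a probability space $(\Omega,\mathbb P)$, so that each $A_y=\{\omega:y\in C(\omega)\}$ is an event. It is a *random convex set* if every $C(\omega)$ is convex. Its probabilistic occupancy function and occupied sets are
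$$\phi(y)=\mathbb P(A_y),\qquad K_\alpha=\{y:\phi(y)\ge\alpha\}.$$
Let $\operatorname{Pieces}(\alpha,\beta)$ be the least $N$ for which there are convex sets $D_1,\dots,D_N$ with
$$K_\alpha\subseteq D_1\cup\dots\cup D_N\subseteq K_\beta .$$

A gap between $\alpha$ and $\beta$ is needed even on the line. If $X$ is uniform on $\{1,\dots,M\}$, $k=\lceil\alpha M\rceil$, and $C=X+[0,k-1]$, then $K_\alpha$ consists of $M-k+1$ isolated points.

**Problem 1.** Let $C=X+\rho O$, where $O$ is compact and convex, $X$ is a random vector, and $\rho$ is a random rotation. For which $n$ is $\operatorname{Pieces}(\alpha,\beta)$ bounded, for every $0<\beta<\alpha<1$, independently of $O$ and of the law of $(X,\rho)$?

**Problem 2.** Answer the same question for *translating obstacles* $C=X+O$, with $O$ compact and convex.

The answers are as follows.

| Motion | $n\le3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
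| Rotation and translation | bounded | unbounded | unbounded |
| Translation only | bounded | bounded | unbounded |

### B. Convexity and VC dimension

We use Carathéodory's theorem and the strict separation of a compact convex set from a disjoint closed convex set. We also use the centerpoint theorem [14, Ch. 1]: a finitely supported measure $\mu$ on $\mathbb R^4$ has a point such that every closed halfspace containing it has measure at least $\mu(\mathbb R^4)/5$.

A *$\delta$-net* of a class of events is a subclass such that every member of the class differs from some member of the subclass on an event of probability at most $\delta$. A class of VC dimension $v$ has a $\delta$-net of size bounded in terms of $v$ and $\delta$ [15].

The sets $\{f\ge0\}$, with $f$ in a $v$-dimensional space of functions, have VC dimension at most $v$. The fibers of a fixed semialgebraic set have finite VC dimension [14, Ch. 10]. Taking preimages, or intersecting with a fixed set, does not increase VC dimension.

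### C. Hypergraph coloring

We identify a hypergraph with its set $E$ of edges, which are finite sets with at least two elements. Its vertex set is $V(E)$, and $E[V]$ is the set of edges contained in $V$. The chromatic number $\chi(E)\ge1$ is the least number of vertex colors that leaves no edge monochromatic. It satisfies
$$
\begin{aligned}
\chi(E\cup F)&\le\chi(E)\chi(F),\\
\chi(E[V\cup V'])&\le\chi(E[V])+\chi(E[V']),\\
\chi(\{e\in E:e\cap V\ne\emptyset\})&\le\chi(E[V])+1.
\end{aligned}\tag{1}
$$
By the de Bruijn–Erdős compactness argument [16], $\chi(E)\le N$ if this holds for every finite subset of $E$.

A planar graph has no $K_{3,3}$ minor. Moreover, under every continuous map of $K_{3,3}$ into the plane, the images of some two vertex-disjoint edges meet. The latter fact follows from the Hanani–Tutte theorem [17] by a small perturbation.

### D. Small and large sets

The upper bounds are proved by contradiction, starting from a sequence of counterexamples. In these arguments every object, including the probability space and each test vector, depends on a suppressed index $m\in\mathbb N$. The constants $\varepsilon,\delta,\theta,L$ do not. *Bounded* means bounded independently of $m$.

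A finite set of edges is *small* if its chromatic number is bounded, and *large* otherwise. Given $E$, a vertex set $V$ is small or large according to whether $E[V]$ is. *Almost all* means all outside a small set.

By (1), a union of a fixed number of small sets is small, and the edges meeting a small vertex set form a small set. We may therefore discard a small set of edges or vertices from a large hypergraph and keep it large. Indices $m$ at which the current large set is empty are dropped.

**Lemma 1 (Stabilization).** Let $S$ be a large set of edges or vertices, let $\delta>0$, and let $f_1,\dots,f_L$ map $S$ into the unit ball of $L^2(\mathbb P)$. There are a large $S'\subseteq S$ and vectors $\bar f_l\in\operatorname{conv}f_l(S)$ such that, for every $l$ and every $u$ in the unit ball,
$$|\langle f_l(s)-\bar f_l,u\rangle|\le\delta\quad\text{for almost all }s\in S'.$$

The proof, in Appendix A, is an energy increment of the kind used for weak regularity [10].

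## III. Regular instances and planarity

### A. Regular instances

An *instance* consists of a finite probability space, a random convex set in $\mathbb R^n$ with $n\in\{3,4\}$, and a finite hypergraph $E$ whose edges are sets of at most five points of $\mathbb R^n$. It is *$\delta$-regular with profile* $g:\Omega\to[0,1]$ if, for every $u$ in the unit ball of $L^2(\mathbb P)$,
$$|\langle 1_{A_y}-g,u\rangle|\le\delta\quad\text{for almost all vertices }y.\tag{2}$$
By Lemma 1, every large instance contains a large $\delta$-regular one, whose profile is a convex combination of the original functions $1_{A_y}$. Regularity survives the deletion of edges.

We write $\nu(B)=\int_Bg\,d\mathbb P$. If a class $\mathcal B$ of events has bounded VC dimension, then almost all vertices $y$ satisfy
$$|\mathbb P(A_y\cap B)-\nu(B)|\le2\delta\quad\text{for all }B\in\mathcal B.\tag{3}$$
To see this, apply (2) to the members of a $\delta$-net and use $|1_{A_y}-g|\le1$.

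### B. Hypergraphs drawn in the plane

A *drawing* of a finite hypergraph $F$ places its vertices at nodes of a finite plane graph, not necessarily at distinct nodes. It assigns to each $e\in F$ a connected subgraph $\Gamma_e$ containing the vertices of $e$. These subgraphs may overlap freely.

**Lemma 2 (A part of bounded radius).** If $F\neq\emptyset$ is drawn, there are a node $o$ and a set $V\subseteq V(F)$ with $\chi(F[V])\ge\chi(F)/16$ such that each $y\in V$ is joined to $o$ by a path covered by at most eight of the $\Gamma_e$.

Appendix B proves this by the layering method of Klein, Plotkin and Rao [11]. Related statements for string graphs appear in [12], [13].

**Lemma 3 (Correlated crossings).** Let $F$ be drawn, and let each edge $e$ carry a nonempty set $\Lambda(e)$ of boundedly many vectors in the unit ball of $L^2(\mathbb P)$. Suppose that, for some $\delta>0$:

(a) for every $u$ in the unit ball, almost all edges $e$ satisfy $|\langle a,u\rangle|\le\delta$ for all $a\in\Lambda(e)$;

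(b) whenever $\Gamma_e$ meets $\Gamma_{e'}$, including when $e=e'$, some $a\in\Lambda(e)$ and $a'\in\Lambda(e')$ satisfy $|\langle a,a'\rangle|>3\delta$.

Then $F$ is small.

*Proof.* Suppose that $F_0=F$ is large. We construct large sets $F_0\supseteq F_1\supseteq F_2\supseteq F_3$.

Given $F_{i-1}$, Lemma 2 provides a node $o_i$, a vertex set $V_i$ that is large for $F_{i-1}$, and paths $\gamma_i(y)$ from each $y\in V_i$ to $o_i$. Each path is covered by the drawings of at most eight edges of $F_{i-1}$. List the vectors of those edges, with repetitions if needed, as $a_{i,1}(y),\dots,a_{i,L}(y)$. Apply Lemma 1 to these maps, shrinking $V_i$ and obtaining vectors $\bar a_{i,l}$.

Let $F_i$ consist of the edges of $F_{i-1}[V_i]$ all of whose vectors satisfy $|\langle a,\bar a_{i,l}\rangle|\le\delta$ for every $l$. By (a), $F_i$ is large. For $j>i$, each $\bar a_{j,l'}$ is a convex combination of vectors carried by $F_i$. Hence
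$$|\langle\bar a_{i,l},\bar a_{j,l'}\rangle|\le\delta\qquad(i\ne j).$$

A vertex set that is small for $F_{i-1}$ is small for $F_3$. We can therefore choose $y_1,y_2,y_3\in V_3$ in turn so that
$$|\langle a_{j,l'}(y_q)-\bar a_{j,l'},u\rangle|\le\delta$$
for all $j,l'$, whenever $u$ is one of the $\bar a_{i,l}$ or one of the $a_{i,l}(y_p)$ with $p<q$. For $p<q$ and $i\ne j$, this gives
$$|\langle a_{j,l'}(y_q),a_{i,l}(y_p)\rangle|\le\delta+|\langle\bar a_{j,l'},a_{i,l}(y_p)\rangle|\le2\delta+|\langle\bar a_{j,l'},\bar a_{i,l}\rangle|\le3\delta .$$
By (b), $\gamma_i(y_p)$ and $\gamma_j(y_q)$ are disjoint. The nine paths thus map $K_{3,3}$ into the plane with vertex-disjoint edges having disjoint images, which is impossible. ∎

### C. Points that are rarely separated from the obstacle

Suppose each edge $e$ of an instance comes with an event $B_e$ and, for each $\omega\in B_e$, a closed halfspace $H_e(\omega)$ disjoint from $C(\omega)$. For $w\in\mathbb R^n$, put
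$$B_e(w)=\{\omega\in B_e:w\in H_e(\omega)\}.$$

**Proposition 1 (Rarely separated points).** Let the instance be $\delta$-regular, and let $\pi:\mathbb R^n\to\mathbb R^3$ be linear. For almost all edges $e$, there is a point $w\in\mathbb R^n$ with
$$\pi w\in\pi(\operatorname{conv}e)\qquad\text{and}\qquad\nu(B_e(w))\le25\delta.$$

*Proof.* Let $F$ be the set of edges with no such point, and suppose it is large. Put $W_e=\{w:\nu(B_e(w))\le5\delta\}$. A halfspace containing a convex combination of points contains one of those points. So Carathéodory's theorem gives $\nu(B_e(w))\le25\delta$ on $\operatorname{conv}W_e$, and
$$\pi(\operatorname{conv}e)\cap\pi(\operatorname{conv}W_e)=\emptyset\qquad(e\in F).\tag{4}$$
We construct vectors and a drawing that contradict Lemma 3.

*Part I) The vectors.* Write $H_e(\omega)=\{\ell_\omega\ge0\}$ with $\ell_\omega$ affine. As $w$ varies, the functions $\omega\mapsto\ell_\omega(w)$ span a space of dimension at most $n+1$. For each $e$, the events $B_e(w)$ therefore have a $\delta$-net $(B_{e,k})_k$ of a fixed size.

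Apply Lemma 1 to the maps $e\mapsto1_{B_{e,k}}$, shrinking $F$ and obtaining functions $b_k:\Omega\to[0,1]$. Define
$$v_y=g-1_{A_y},\qquad h_{e,k}=1_{B_{e,k}}-b_k,\qquad\Lambda(e)=\{v_y:y\in e\}\cup\{h_{e,k}\}_k.$$
These vectors lie in the unit ball. They satisfy condition (a) of Lemma 3, by (2) and Lemma 1.

By (2), we may also assume that $|\langle v_w,b_k\rangle|\le\delta$ for all $w\in V(F)$ and all $k$. The events $A_w$ and $B_e(w)$ are disjoint, so $\langle v_w,1_{B_e(w)}\rangle=\nu(B_e(w))$. Passing to the net and subtracting $b_k$ each cost at most $\delta$. Hence, for $e\in F$ and $w\in V(F)$,
$$w\notin W_e\ \Longrightarrow\ \langle v_w,h_{e,k}\rangle>3\delta\text{ for some }k.\tag{5}$$

*Part II) The drawing.* Fix $o\in V(F)$. By (5) and condition (a) with $u=v_o$, almost all $e\in F$ have $o\in W_e$. Discard the others. By (4), $\pi o\notin\pi(\operatorname{conv}e)$.

Let $\Gamma_e$ be the radial projection, onto a sphere centered at $\pi o$, of the segments $\pi[y,y']$ with $y,y'\in e$. We obtain finitely many great-circle arcs, possibly degenerate. After subdivision and stereographic projection, they form a drawing of $F$.

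If $\Gamma_e$ meets $\Gamma_{e'}$, some ray from $\pi o$ contains points $p\in\pi(\operatorname{conv}e)$ and $p'\in\pi(\operatorname{conv}e')$. By symmetry, assume $p\in[\pi o,p']$. If $e'\subseteq W_e$, then $p\in\pi(\operatorname{conv}W_e)$, contrary to (4). So some $w\in e'$ lies outside $W_e$, and (5) gives condition (b). Lemma 3 now says that $F$ is small, a contradiction. ∎

## IV. Covers with boundedly many pieces

### A. Random convex sets in dimension three

**Theorem 1 (Partition for a random convex set).** For each $\varepsilon\in(0,1)$ there is $N_3(\varepsilon)$ with the following property. Given a random convex set in $\mathbb R^n$, $n\le3$, one can partition $\mathbb R^n$ into at most $N_3(\varepsilon)$ classes so that, whenever $S$ is a finite subset of one class and $z\in\operatorname{conv}S$,
$$\mathbb P(A_y\setminus A_z)<\varepsilon\quad\text{for some }y\in S.$$

*Proof.* By embedding, assume $n=3$. Call a finite set $e$ *$\varepsilon$-bad* if some $z_e\in\operatorname{conv}e$ satisfies $\mathbb P(A_y\setminus A_{z_e})\ge\varepsilon$ for all $y\in e$. No singleton is bad. By Carathéodory's theorem and compactness, it suffices to bound the chromatic numbers of finite hypergraphs of $\varepsilon$-bad sets with at most four points.

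Such a hypergraph involves finitely many events $A_y,A_{z_e}$. From each of their atoms of positive probability, keep one outcome and give it the probability of the atom. This makes $\Omega$ finite.

Suppose the theorem fails. Let $r\le4$ be least such that, for some $\varepsilon\in(0,1)$, there is a large instance in $\mathbb R^3$ whose edges are $\varepsilon$-bad and have at most $r$ points. Put $\delta=\varepsilon^2/400$ and pass to a large $\delta$-regular instance. By (2), we may assume that every vertex satisfies
$$\mathbb P(A_y\cap\{g<\varepsilon/4\})\le\varepsilon/4+\delta\le\varepsilon/2.$$
It follows that
$$\nu(A_y\setminus A_{z_e})\ge\varepsilon^2/8\qquad(y\in e).\tag{6}$$

Let $B_e=\Omega\setminus A_{z_e}$. For $\omega\in B_e$, choose a closed halfspace $H_e(\omega)$ that contains $z_e$ and misses $C(\omega)$. By Proposition 1 with $\pi$ the identity, we may assume that every edge has a point $w_e\in\operatorname{conv}e$ with $\nu(B_e(w_e))\le\varepsilon^2/16$. Since $B_e(z_e)=B_e$, (6) shows that $w_e\ne z_e$.

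Let $z'_e$ be the last point of $\operatorname{conv}e$ on the ray from $w_e$ through $z_e$. It lies in a proper face, so $z'_e\in\operatorname{conv}e'$ for some $e'\subsetneq e$.

For $\omega\in B_e\setminus B_e(w_e)$, the halfspace $H_e(\omega)$ contains $z_e$ but not $w_e$. It therefore contains $z'_e$, and so $z'_e\notin C(\omega)$. For $y\in e'$ we obtain
$$\mathbb P(A_y\setminus A_{z'_e})\ge\nu(A_y\setminus A_{z_e})-\nu(B_e(w_e))\ge\varepsilon^2/16 .$$
Thus the sets $e'$ are $(\varepsilon^2/16)$-bad and have fewer than $r$ points. They form a large hypergraph, since a coloring with no monochromatic $e'$ has no monochromatic $e$. This contradicts the choice of $r$. ∎

### B. Translating obstacles in dimension four

In $\mathbb R^4$, Proposition 1 only gives points that lie in $\operatorname{conv}e$ after a projection. For translating obstacles, the next lemma lets us combine boundedly many projections. Its proof is in Appendix C.

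**Lemma 4 (Central points and test directions).** For each $\theta\in(0,1)$ there is $L$ with the following property. Let $\mu$ be a finitely supported measure on $\mathbb R^4$ with $\theta<\mu(\mathbb R^4)\le1$. There are nonempty sets $\Xi\subset\mathbb R^4$ and $T\subset\mathbb R^4\setminus\{0\}$, each of size at most $L$, such that:

(a) every closed halfspace meeting $\Xi$ has measure greater than $\theta/6$;

(b) if $Q,Q'$ are polytopes, and for each $t\in T$ some line parallel to $t$ meets both, then
$$\mu\{x\notin\Xi:\ Q\cap(Q'+\operatorname{cone}(x-\Xi))=\emptyset\}\le4\theta .$$

**Theorem 2 (Partition for a translating obstacle).** For each $\varepsilon\in(0,1)$ there is $N_4(\varepsilon)$ with the following property. Given $C=X+O$ in $\mathbb R^4$, with $O$ compact and convex, one can partition $\mathbb R^4$ into at most $N_4(\varepsilon)$ classes so that, whenever $S$ is a finite subset of one class and $z\in\operatorname{conv}S$,
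$$\phi(z)>\min_{y\in S}\phi(y)-\varepsilon.$$

*Proof.* We again shrink the edges of a counterexample, but now $z$ must be allowed to depend on $X$. An *$\varepsilon$-witness* for a finite set $e$ is a map $z_e:R_e\to\operatorname{conv}e$, with $R_e\subseteq\mathbb R^4$, such that
$$\mathbb P(X\in R_e,\ y\in C)-\mathbb P(X\in R_e,\ z_e(X)\in C)\ge\varepsilon\qquad(y\in e).\tag{7}$$
No singleton has a witness. A family of maps is *tame* if their graphs are fibers of one semialgebraic set, independent of $m$ and $e$. Constant maps on $\mathbb R^4$ form a tame family.

If the theorem fails, the reductions used for Theorem 1 give a large instance, with a translating obstacle, whose edges have constant witnesses. Let $r\le5$ be least such that, for some $\varepsilon\in(0,1)$, there is a large instance with a translating obstacle in $\mathbb R^4$, edges of size at most $r$, and a tame family of $\varepsilon$-witnesses.

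Put $\theta=\varepsilon/20$, take $L$ from Lemma 4, and put $\delta=\theta^2/(25L)$. Pass to a large $\delta$-regular instance, and let $\mu(\cdot)=\nu(X\in\cdot)$. By (7), every original vertex has $\mathbb P(A_y)\ge\varepsilon$, so $\mu(\mathbb R^4)\ge\varepsilon>\theta$. Take $\Xi$ and $T$ from Lemma 4.

*Part I) The obstacle covers every edge when $X\in\Xi$.* Since $2\delta<\theta/6$, (3) and Lemma 4(a) let us assume that $\mathbb P(A_y\cap\{X\in H\})>0$ for every vertex $y$ and every closed halfspace $H$ meeting $\Xi$. Now $A_y=\{X\in y-O\}$, so no point of $\Xi$ can be strictly separated from $y-O$. Thus $\Xi\subseteq y-O$, and
$$\operatorname{conv}e\subseteq\xi+O\qquad(e\in E,\ \xi\in\Xi).\tag{8}$$
Removing $\Xi$ from $R_e$ therefore changes both terms of (7) equally, and it preserves tameness. We assume this has been done.

*Part II) Moving the witness to the boundary.* Let $B_e=\{X\in R_e,\ z_e(X)\notin C\}$. For $\omega\in B_e$, choose $u=u_e(\omega)$ so that the halfspace
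$$H_e(\omega)=\{q:\langle u,q-z_e(X(\omega))\rangle\ge0\}$$
misses $C(\omega)$.

For each $t\in T$, apply Proposition 1 to a linear map with kernel $\mathbb Rt$. After discarding a small set of edges, we have points $w_{e,t}\in\operatorname{conv}e+\mathbb Rt$ such that
$$Z_e=\bigcup_{t\in T}B_e(w_{e,t})\qquad\text{satisfies}\qquad\nu(Z_e)\le25L\delta=\theta^2 .$$
Let $Q_e=\operatorname{conv}\{w_{e,t}:t\in T\}$. Let $R'_e$ be the set of $x\in R_e$ for which
$$\operatorname{conv}e\cap(Q_e+\operatorname{cone}(x-\Xi))\ne\emptyset .$$
Lemma 4(b) gives $\mu(R_e\setminus R'_e)\le4\theta$.

For $x\in R'_e$, let $p_e(x)$ be the lexicographically first point of this intersection. Let $z'_e(x)$ be the last point of $\operatorname{conv}e$ on the ray from $p_e(x)$ through $z_e(x)$. If these two points coincide, let $z'_e(x)$ be a fixed element of $e$. In either case, $z'_e(x)$ lies in the convex hull of a proper subset of $e$.

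Consider $\omega\in B_e\setminus Z_e$ with $x=X(\omega)\in R'_e$, and write $z=z_e(x)$. Since $\omega\notin Z_e$, we have $\langle u,w-z\rangle<0$ for all $w\in Q_e$. By (8), $z+x-\xi\in C(\omega)$, so $\langle u,x-\xi\rangle<0$ for all $\xi\in\Xi$. Together these give $\langle u,p_e(x)-z\rangle<0$, and hence $z'_e(x)\in H_e(\omega)$. We have shown that
$$\{X\in R'_e,\ z'_e(X)\in C\}\subseteq\{X\in R_e,\ z_e(X)\in C\}\cup Z_e.\tag{9}$$

*Part III) A witness for a smaller set.* List the sets obtained by deleting one point of $e$ as $e_1,\dots,e_{|e|}$. Partition $R'_e$ into sets $R_{e,j}$ according to the first $j$ with $z'_e(x)\in\operatorname{conv}e_j$.

These sets and the map $z'_e$ are defined from $z_e$ by finitely many first-order formulas over the reals. The formulas have boundedly many parameters, namely the points of $e$, the points of $\Xi$, and the $w_{e,t}$. By the Tarski–Seidenberg theorem, the restrictions $z'_e|_{R_{e,j}}$ form a tame family. For the same reason, the sets $R_{e,j}$ and $R_e\setminus R'_e$ form a class of bounded VC dimension.

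Let $\Omega'=\{g\ge\theta\}$ and $\mathbb P'(\cdot)=\mathbb P(\cdot\cap\Omega')$. We may assume that every vertex satisfies (3) for all the events
$$\Omega\setminus\Omega',\qquad\{X\in R_e\setminus R'_e\},\qquad\Omega'\cap\{X\in R_{e,j}\}.$$
Since $\mathbb P'(Z_e)\le\nu(Z_e)/\theta\le\theta$, (9) gives
$$\mathbb P'(X\in R'_e,\ z'_e(X)\in C)\le\mathbb P(X\in R_e,\ z_e(X)\in C)+\theta .$$
For $y\in e$, (3) gives
$$\mathbb P'(X\in R'_e,\ y\in C)\ge\mathbb P(X\in R_e,\ y\in C)-(\theta+2\delta)-(4\theta+2\delta).$$
Fix $y\in e$. By (7) and $4\delta\le\theta$, the differences
$$\mathbb P'(X\in R_{e,j},\ y\in C)-\mathbb P'(X\in R_{e,j},\ z'_e(X)\in C)$$
sum over $j$ to at least $\varepsilon-7\theta=13\theta$. There are at most five of them, so one exceeds $2\theta$. By (3), replacing $y$ with another vertex of $e$ changes this difference by at most $4\delta\le\theta$.

Conditioning on $\Omega'$ can only increase these positive differences. Under $\mathbb P(\cdot\mid\Omega')$, the map $z'_e|_{R_{e,j}}$ is therefore a $\theta$-witness for $e_j$. The chosen sets $e_j$ form a large hypergraph with tame witnesses and fewer than $r$ points per edge, a contradiction. ∎

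### C. Keep-out sets

**Corollary 1 (Bounded covers).** Let $0<\beta<\alpha\le1$.

(a) If $n\le3$ and $C$ is a union of $k$ random convex sets, with any dependence among them, then $\operatorname{Pieces}(\alpha,\beta)\le N_3((\alpha-\beta)/k)$.

(b) If $n=4$ and $C=X+O$ with $O$ compact and convex, then $\operatorname{Pieces}(\alpha,\beta)\le N_4(\alpha-\beta)$.

If every $C(\omega)$ is compact, the pieces can be taken compact.

*Proof.* Put $\varepsilon=\alpha-\beta$. In (a), write $C=C_1\cup\dots\cup C_k$. Apply Theorem 1 with tolerance $\varepsilon/k$ to $C_I$, where $I$ is an independent uniform index. For $S$ and $z$ as in that theorem, some $y\in S$ satisfies
$$\phi(y)-\phi(z)\le\sum_{i=1}^k\mathbb P(y\in C_i,\ z\notin C_i)<\varepsilon .$$
In (b), Theorem 2 gives the same bound on $\phi(y)-\phi(z)$. In both cases the sets $\operatorname{conv}(K_\alpha\cap Y)$, as $Y$ runs over the classes, cover $K_\alpha$ and lie in $K_\beta$.

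By Fatou's lemma, $K_\beta$ is closed, as in [1, Prop. 4]. If every $C(\omega)$ is compact, dominated convergence shows that $\phi$ vanishes at infinity. Then $K_\beta$ is compact, and we may replace the pieces by their closures. ∎

In particular, for a compact convex obstacle with the switched dynamics of [1] and $n\le4$, the number of pieces is bounded independently of time and of the number of modes. The disturbance need not be log-concave. For $n\le3$, part (a) also covers articulated bodies and groups of interacting obstacles.

## V. Obstacles that need many pieces

Both examples place test points so that any two span an edge of a polytope, as in [8], [9]. The second also arranges different configurations along a parabola, in the spirit of [5].

**Lemma 5 (Counting pieces).** Let $0<\beta<\alpha<1$, let $J$ be uniform on a set of size $M$, and put $k=\lfloor\alpha M\rfloor+1$. Suppose that each $k$-element subset $S$ has a point $y_S$ such that
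$$J\in S\ \Rightarrow\ y_S\in C,\qquad\quad\tfrac12(y_S+y_{S'})\in C\ \Rightarrow\ J\in S\cap S'\quad(S\ne S').$$
Then
$$\operatorname{Pieces}(\alpha,\beta)\ge(1-2\alpha)M.\tag{10}$$
If $\beta>\alpha^2$ and $M$ is sufficiently large in terms of $\alpha,\beta$, then also
$$\operatorname{Pieces}(\alpha,\beta)\ge\exp\big((\beta-\alpha^2)^2M\big).\tag{11}$$

*Proof.* Every $y_S$ lies in $K_\alpha$. If $y_S$ and $y_{S'}$ share a piece, their midpoint lies in $K_\beta$, so $|S\cap S'|\ge\beta M>0$.

A cover thus colors the $k$-element sets so that disjoint sets get different colors. By Lovász's theorem [18], this takes at least $M-2k+2$ colors when $2k\le M$. The same bound is trivial when $2k>M$. Since $M-2k+2\ge(1-2\alpha)M$, (10) follows.

Fix $S$ and choose $S'$ uniformly. When $\beta M>k^2/M$, Hoeffding's inequality for sampling without replacement [19] gives
$$\Pr(|S\cap S'|\ge\beta M)\le\exp\big(-2(\beta M-k^2/M)^2/k\big).$$
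This bounds the fraction of the test points in any one piece. The exponent is asymptotic to $-2(\beta-\alpha^2)^2M/\alpha$, which proves (11). ∎

**Theorem 3 (Rotation in dimension four).** For every $M\ge3$ there are a four-dimensional polytope $O$ and a random rotation $\rho$ with $M$ values such that $C=\rho O$ satisfies the conclusions of Lemma 5 for all $0<\beta<\alpha<1$.

*Proof.* Let $\kappa(a)=(\cos a,\sin a,\cos2a,\sin2a)$. Let $\rho_b$ be the rotation with $\rho_b\kappa(a)=\kappa(a+b)$ for all $a$. Choose distinct $a_S\in(0,2\pi/M)$ for the nonempty subsets $S$ of $\{1,\dots,M\}$, and put
$$O=\operatorname{conv}\bigcup_S\{\kappa(a_S-2\pi j/M):j\in S\},\qquad C=\rho_{2\pi J/M}O,\qquad y_S=\kappa(a_S).$$
Any five distinct points of the curve are affinely independent, so $O$ is four-dimensional. The point $y_S$ is one of the rotated generators of $C$ exactly when $J\in S$.

The function $(1-\cos(a-a_S))(1-\cos(a-a_{S'}))$ is an affine function of $\kappa(a)$. On the curve it is nonnegative and vanishes only at $y_S$ and $y_{S'}$. A convex combination of generators equal to their midpoint can therefore use only these two points, and it must use both. This forces $J\in S\cap S'$, so Lemma 5 applies. ∎

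**Theorem 4 (Translation in dimension five).** There are one convex body $O\subset\mathbb R^5$ and one disturbance-free Markov jump affine system with two modes such that, for every $\tau\ge1$ and all $0<\beta<\alpha<1$, the obstacle $x_\tau+O$ satisfies the conclusions of Lemma 5 with $M=2^\tau$.

*Proof.* Let the modes $\sigma_t\in\{0,1\}$ be independent and uniform. Start at $x_0=0$, keep the first three coordinates fixed, and set
$$x^{(4)}_{t+1}=\tfrac14\big(x^{(4)}_t+2\sigma_tx^{(5)}_t-\sigma_t\big),\qquad x^{(5)}_{t+1}=\tfrac12\big(x^{(5)}_t-\sigma_t\big).$$
Write $c(s)=(0,0,0,s^2,s)$. Then $x_t=-c(s_t)$, where $s_0=0$ and $s_{t+1}=(s_t+\sigma_t)/2$. Thus $J=s_\tau$ is uniform on the $2^\tau$ multiples of $2^{-\tau}$ in $[0,1)$.

Enumerate all nonempty finite sets of dyadic rationals in $[0,1)$ as $S_1,S_2,\dots$. With $\kappa(a)=(a,a^2,a^3,a^4,0)$, define
$$G=(\{0\}\times[0,1])\cup\bigcup_{i\ge1}(\{1/i\}\times S_i),\qquad O=\operatorname{conv}\{\kappa(a)+c(s):(a,s)\in G\}.$$
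The set $G$ is compact, so $O$ is compact. An affine function vanishing at every $c(s)$ is a linear function of the first three coordinates. If it vanishes on all the generators, it gives a cubic with infinitely many roots and is zero. Hence $O$ has nonempty interior.

Put $y_{S_i}=\kappa(1/i)$. If $J\in S_i$, then $y_{S_i}+c(J)\in O$, that is, $y_{S_i}\in x_\tau+O$.

For $i\ne j$ and a fixed value of $J$, consider
$$(a-1/i)^2(a-1/j)^2+(s-J)^2 .$$
The terms $a^4$ and $s^2$ have equal coefficients, so this is an affine function of $\kappa(a)+c(s)$. It is nonnegative and vanishes only for $(a,s)=(1/i,J)$ and $(1/j,J)$. As before, $\frac12(y_{S_i}+y_{S_j})+c(J)\in O$ forces both pairs to lie in $G$. Thus $J\in S_i\cap S_j$, and Lemma 5 applies. ∎

For fixed $\alpha<1/2$, the count of one piece per mode sequence in [1, Thm. 6] is therefore optimal in the worst case in $\mathbb R^5$, up to a constant factor. Demanding $\beta>\alpha^2$ can make the count doubly exponential in $\tau$.

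**Remark 1.** For fixed $M,\alpha,\beta$, both lower bounds survive a sufficiently small Gaussian displacement. First enlarge $O$ by a ball so small that the finitely many excluded midpoints remain excluded. Then $y_S$ is interior to the obstacle whenever $J\in S$. Since $k/M>\alpha$, small enough noise keeps each $y_S$ in $K_\alpha$, and keeps the midpoint outside $K_\beta$ whenever $|S\cap S'|<\beta M$. The proof of Lemma 5 uses nothing else.

Taking the product of $O$ with a cube extends Theorems 3 and 4 to all higher dimensions. Together with Corollary 1, they settle Problems 1 and 2.

**Corollary 2 (Dimension thresholds).** The bound in Problem 1 exists for all $0<\beta<\alpha<1$ exactly when $n\le3$. The bound in Problem 2 exists for all such $\alpha,\beta$ exactly when $n\le4$. In the remaining dimensions, no bound exists if $\alpha<1/2$ or $\beta>\alpha^2$.

## VI. Conclusion and future work

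Given a fixed gap between the two probability levels, convexity of the obstacle alone bounds the number of convex keep-out sets in dimensions up to three. Forbidding rotation extends this to dimension four and no further.

Our proofs give no usable values of $N_3(\varepsilon)$ and $N_4(\varepsilon)$, and they do not control the complexity of the individual pieces. The main open questions are whether these numbers are polynomial in $1/\varepsilon$, and whether such covers can be computed efficiently from a description of the obstacle and its law.

## Appendix

### A. Proof of Lemma 1

The conclusion passes to subsets, so we may treat the maps one at a time. For a large $S'\subseteq S$, let $c'$ be the point of least norm in $\operatorname{conv}f(S')$. If the conclusion fails for $S'$ and $c'$, then for some $u$ in the unit ball, after a possible change of sign,
$$S''=\{s\in S':\langle f(s)-c',u\rangle>\delta\}$$
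is large. The point $c''$ of least norm in $\operatorname{conv}f(S'')$ satisfies $\|c''-c'\|>\delta$. By minimality of $c'$, it also satisfies $\langle c''-c',c'\rangle\ge0$. Hence $\|c''\|^2>\|c'\|^2+\delta^2$ at every index where $S''$ is nonempty. Starting from $S$, this replacement can occur at most $\delta^{-2}$ times. ∎

### B. Proof of Lemma 2

Assume $\chi(F)>16$, since otherwise a single vertex suffices. For a set $U$ of nodes, a *step in $U$* is a path that lies in a single $\Gamma_e$ and has all its nodes in $U$. Let $d_U(a,b)$ be the least number of consecutive steps in $U$ leading from $a$ to $b$, or $\infty$ if there is no such sequence. Let $U_0$ be the set of all nodes, and let $F_0$ be a connected component of $F$ with $\chi(F_0)=\chi(F)$.

For $i=1,2,3$, suppose that $F_{i-1}$ is connected and is drawn within $U_{i-1}$. Choose a vertex $o_i$ of $F_{i-1}$, and put $f_i=d_{U_{i-1}}(o_i,\cdot)$. On each $\Gamma_e$ with $e\in F_{i-1}$, this function is finite and varies by at most one.

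We can color $F_{i-1}$ by coloring each level of $f_i$ separately, with one palette for even levels and another for odd levels. So some level $\ell_i$ contains a connected hypergraph $F_i\subseteq F_{i-1}$ with $\chi(F_i)\ge\chi(F_{i-1})/2$.

If $\ell_i\le i$, take $o=o_i$ and $V=V(F_i)$, and stop. Otherwise, put
$$I_i=\{a\in U_{i-1}:f_i(a)<\ell_i-i\},\qquad U_i=U_{i-1}\setminus I_i .$$
The set $I_i$ is connected and contains $o_i$. The hypergraph $F_i$ is drawn within $U_i$, because $f_i\ge\ell_i-1$ on its drawing.

Suppose all three rounds are completed, and let $y\in V(F_3)$. Follow a shortest sequence of steps in $U_{i-1}$ from $y$ toward $o_i$. It enters $I_i$ within $i+1$ steps. Let $P_i(y)$ be the set of nodes visited before it first does so. This set is connected, contains $y$, lies in $U_i$, and is adjacent to $I_i$.

If $j>i$ and $P_i(y)\subseteq U_{j-1}$, then $f_j\ge\ell_j-(i+1)\ge\ell_j-j$ on $P_i(y)$, so $P_i(y)\subseteq U_j$. Hence $P(y)=P_1(y)\cup P_2(y)\cup P_3(y)$ is a connected subset of $U_3$. It is adjacent to each of the disjoint sets $I_1,I_2,I_3$, and it lies within $d_{U_0}$-distance four of $y$.

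Three vertices of $F_3$ at pairwise $d_{U_0}$-distance greater than eight would have disjoint sets $P(y)$. With $I_1,I_2,I_3$, these would form a $K_{3,3}$ minor. So two balls of radius eight cover $V(F_3)$. By (1), the vertices in one of them induce chromatic number at least $\chi(F_3)/2\ge\chi(F)/16$. ∎

### C. Proof of Lemma 4

Take a $(\theta/10)$-net of the open halfspaces for the normalization of $\mu$. Since $\mu(\mathbb R^4)\le1$, its errors are also at most $\theta/10$ under $\mu$. For each member $H'$ with $\mu(H')>0.9\theta$, put a centerpoint of $\mu|_{H'}$ into $\Xi$. Every closed halfspace containing this point has $\mu|_{H'}$-measure greater than $0.18\theta$, which proves (a).

Every open halfspace $H$ with $\mu(H)>\theta$ meets $\Xi$. Indeed, its approximant $H'$ has $\mu(H')>0.9\theta$. If the centerpoint chosen for $H'$ lay outside $H$, we would have $\mu(H'\setminus H)>0.18\theta>\theta/10$. In particular, $\Xi\ne\emptyset$.

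Cut $\mathbb R^4$ by the coordinate hyperplanes and by the hyperplanes $(\xi-\xi')^\perp$, for distinct $\xi,\xi'\in\Xi$. Subdivide the resulting pointed cones into four-dimensional simplicial cones, whose number is bounded in terms of $\theta$. Each such cone $\Sigma$ has a point $\xi_\Sigma\in\Xi$ that maximizes $\langle u,\cdot\rangle$ over $\Xi$ for all $u\in\Sigma$. Let $T$ contain one normal vector for each facet of each of these cones.

For (b), consider the convex set
$$\mathcal N=\Big\{u:\max_{q\in Q}\langle u,q\rangle<\min_{q'\in Q'}\langle u,q'\rangle\Big\}.$$
By hypothesis, it misses $t^\perp$ for every $t\in T$. It is therefore contained in the interior of a single cone $\Sigma=\operatorname{cone}\{u_1,\dots,u_4\}$.

Let $x\notin\Xi$ be such that $Q$ misses the closed polyhedron $Q'+\operatorname{cone}(x-\Xi)$. Strict separation gives $u\in\mathcal N$ with $\langle u,x-\xi\rangle\ge0$ for all $\xi\in\Xi$. The vector $u$ is a strictly positive combination of the basis $u_1,\dots,u_4$, and $x\ne\xi_\Sigma$. Hence $\langle u_i,x-\xi_\Sigma\rangle>0$ for some $i$.

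All such points $x$ thus lie in four open halfspaces. Each of these misses $\Xi$, so each has measure at most $\theta$. ∎
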